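# The sample size needed to identify the cell of a solution to a stochastic variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Conditioning based confidence intervals for a stochastic variational inequality (SVI) require an estimate of the cell in the normal manifold that contains the true solution. This paper asks how many samples such an estimate needs. We first consider affine problems in $\mathbb R^n$ with a known invertible normal map and additive Gaussian noise of known nonsingular covariance. Let $k$ be the codimension of the true cell, $q$ a bound on the number of facets of a cell, and $\delta$ the standardized distance from the true solution to the cells that do not contain it. The existing rule, which takes the cell of lowest dimension that meets a confidence region, needs on the order of $n/\delta^2$ samples even when $k=0$. We give a rule that needs $O((k+\log q)/\delta^2)$ samples, knows neither $k$ nor $\delta$, and solves polynomially many convex quadratic programs. For complementarity problems this order is minimax optimal, even if the matrix is symmetric and positive definite. For smooth, strongly regular nonlinear SVIs with nonsingular covariance, the guarantee holds asymptotically under local perturbations.

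**Mathematics Subject Classification** 90C33 · 90C15 · 62F25 · 62C20

## 1 Introduction

Many equilibrium and optimization models with random data lead to a stochastic variational inequality

$$0\in f_0(x)+\mathbf N_S(x),\qquad f_0(x)=E[F(x,\xi)],\tag{1}$$

where $\mathbf N_S(x)$ is the normal cone to a polyhedral convex set $S\subset\mathbb R^n$. The sample average approximation (SAA) replaces $f_0$ by an average $f_N$ over $N$ independent samples.

The set $S$ divides $\mathbb R^n$ into polyhedral cells, which form its normal manifold. The asymptotic distribution of the SAA solution depends on the cell $C_0$ that contains the true normal map solution in its relative interior. When $S=\mathbb R^n_+$, this cell records which constraints are inactive, strongly active and weakly active. Its codimension $k$ is the number of indices at which strict complementarity fails.

### 1.1 Motivation and related work

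The inferential methods of [11,13] estimate the local piecewise structure consistently. Lamm and Lu [10] instead allow a fixed error probability. They select a cell of lowest dimension among those that meet both the confidence region of [12] and the cell of the SAA solution. The later intervals of Lu and Liu [14] also rely on knowledge of this structure.

These results are asymptotic, with the problem held fixed. However, the proof of [10, Theorem 3] singles out a quantity that should govern the sample size: the distance from the true solution to the cells that do not contain it. We ask whether the lowest dimension rule makes the best use of this distance and, if it does not, what the best rule achieves.

Identification of active constraints under degeneracy is studied for exact data in [4,16]. Curtis, Robinson and Zebiane [2] treat noisy data and give sufficient sample sizes in terms of problem dependent constants. They also show that a fixed noise level is not sufficient in general when a constraint is weakly active, so some separation condition is needed. Identification by a stochastic algorithm under strict complementarity is proved in [3]. For a Gaussian vector with independent coordinates, support recovery has a well known threshold of order $\log n$; see [1]. To our knowledge, the optimal dependence on dimension and degeneracy has not been determined for variational inequalities.

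### 1.2 Contributions

Our finite sample results concern the affine Gaussian model of Assumption 1, with a fixed error probability. The margin $\delta$ is defined in (3), and $q\ge2$ bounds the number of facets of each $n$-dimensional cell.

First, we propose a rule that reverses the order of selection in [10]. It accepts a face of the observed cell if the projection of the SAA solution on that face is close to the SAA solution and far from all facets not containing the face. It then selects the accepted face of *highest* dimension. Although there can be exponentially many faces, a value of $N\delta^2$ of order $k+\log q$ suffices (Theorems 1 and 2). Under the same condition the intervals of [10] have their nominal coverage at finite $N$.

Second, for $S=\mathbb R^n_+$ and $k\ge1$, no rule improves on the order $k+\log n$ in the worst case (Theorem 4). For large $k$, if $N\delta^2$ is below a small multiple of $k$, even an exponentially large family of candidate cones misses the true one. Decoupled problems do not show this effect, and our example is built from expander codes.

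Third, a more expensive version of the rule needs only

$$N\delta^2\ge(2+o(1))\log q\quad\text{if }k=o(\log q),\qquad N\delta^2\ge(1+o(1))k\quad\text{if }\log q=o(k).$$

The first constant is optimal among all rules. The second is optimal, over general polyhedra, among rules that return a face of the observed cell (Proposition 2). We do not determine the best constant in front of $k$ for unrestricted rules.

Section 2 gives the background. Section 3 develops the rule and extends its guarantee, asymptotically, to nonlinear problems. Section 4 proves the lower bounds, and Sect. 5 compares sample sizes numerically.

## 2 Background

Throughout, $\|\cdot\|$ is the Euclidean norm, $Z$ is a standard normal vector, and $\Phi$ is the standard normal distribution function. We write $\chi^2_l(\alpha)$ for the upper $\alpha$ quantile of the $\chi^2$ distribution with $l$ degrees of freedom, with $\chi^2_0(\alpha)=0$. Faces are nonempty, and a polyhedron is a face of itself.

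Let $\Pi_S$ be the Euclidean projector onto $S$. The normal map induced by a function $f$ is

$$f_S^{\rm nor}(z)=f(\Pi_S(z))+z-\Pi_S(z).$$

We denote the zeros of $f^{\rm nor}_{0,S}$ and $f^{\rm nor}_{N,S}$ by $z_0$ and $z_N$. Their projections $x_0$ and $x_N$ onto $S$ solve (1) and the SAA problem.

The $n$-cells of the normal manifold are the sums of a face of $S$ and its normal cone. They form a polyhedral subdivision of $\mathbb R^n$, and $\Pi_S$ is affine on each of them [17]. Their faces are called cells. Exactly one cell $C_0$ has $z_0$ in its relative interior, and it is a face of every cell that contains $z_0$. We put $k=n-\dim C_0$. For $S=\mathbb R^n_+$ the cells are products of the sets $\{0\}$, $\mathbb R_+$ and $\mathbb R_-$, and each $n$-cell has $n$ facets.

**Assumption 1** $F(x,\xi)=Lx-\xi$ with $\xi\sim\mathcal N(\mu,\Sigma)$. The matrices $L$ and $\Sigma$ are known, $\Sigma$ is positive definite, and $L_S^{\rm nor}$ is a homeomorphism of $\mathbb R^n$.

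Under Assumption 1, set $\Psi=\Sigma^{-1/2}L_S^{\rm nor}$. Then

$$Y=\sqrt N\,\Psi(z_N)=\theta+Z,\qquad\text{where }\theta=\sqrt N\,\Psi(z_0),\tag{2}$$

and $Y$ is sufficient for $\mu$. The *margin* of $z_0$ is

$$\delta=\inf\{\|\Psi(z)-\Psi(z_0)\| : z\text{ lies in a cell that does not contain }z_0\}\in(0,\infty].\tag{3}$$

This is the distance used in the proof of [10, Theorem 3], measured in units of the noise.

Almost surely $z_N$ lies in the interior of an $n$-cell $P_N$. Let $M_N$ be the Jacobian of $f^{\rm nor}_{N,S}$ at $z_N$, and define

$$\|h\|_N=\sqrt N\,\|\Sigma^{-1/2}M_Nh\|.\tag{4}$$

For an $n$-dimensional cone $K$ and an invertible matrix $M$, let $\tilde\eta_j^{\alpha_2}(K,M)$ be the $1-\alpha_2$ quantile of $|(M^{-1}Z)_j|$ given $M^{-1}Z\in K$. The interval of [10] for $(z_0)_j$ is

$$(z_N)_j\pm N^{-1/2}\,\tilde\eta_j^{\alpha_2}\big(\hat K_N,\Sigma^{-1/2}M_N\big),\tag{5}$$

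where $\hat K_N$ estimates $\operatorname{cone}(P_N-z_0)$. In [10] this estimate comes from a cell of lowest dimension that meets $P_N$ and the region

$$R_N=\{z:\|z-z_N\|_N^2\le\chi_n^2(\alpha_1)\}.$$

That rule pays for all $n$ dimensions, even on a nondegenerate problem.

**Proposition 1** *Suppose that Assumption 1 holds, $k=0$ and $\delta<\infty$. Then the lowest dimension rule selects $C_0$ with probability at most $\Phi\big(\sqrt N\delta-\sqrt{\chi_n^2(\alpha_1)}\big)$.*

*Proof* If $R_N$ meets the boundary of $P_N$, a cell of dimension below $n$ is selected. Otherwise $P_N$ is selected. Success therefore requires $\sqrt N\Psi(C_0)$ to contain the ball of radius $\sqrt{\chi_n^2(\alpha_1)}$ about $Y$. This polyhedron has a supporting hyperplane at distance $\sqrt N\delta$ from $\theta$, and the signed distance from $Y$ to that hyperplane is $\mathcal N(\sqrt N\delta,1)$. □

## 3 A new method for identifying the cell

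Section 3.1 defines the rule and establishes two geometric facts. Section 3.2 proves its guarantees under Assumption 1, and Sect. 3.3 treats nonlinear problems.

### 3.1 Accepted faces and their computation

Fix $\alpha_1\in(0,1)$ and put $\beta=\alpha_1/3$. Choose integers $s_0,\dots,s_n\ge0$, which control the amount of computation. The simplest choice is $s_l=0$. For $l=0,\dots,n$ define

$$\rho_l=\sqrt{\chi_l^2(\beta)},\qquad\lambda_l=\frac{s_l+4}{s_l+2},\qquad\Lambda_l=\log\frac{(q+1)^{s_l}(l+1)(l+2)}{\beta},\qquad T_l=\lambda_l\rho_l+\sqrt{3\Lambda_l}.$$

Let $C$ be a face of $P_N$ of codimension $l$. Using the norm (4) for all distances, let $p$ be the projection of $z_N$ onto the affine hull of $C$. We say that $C$ is *accepted* if

1. $p\in C$ and $\|z_N-p\|_N\le\rho_l$, and
2. every facet of $P_N$ that does not contain $C$ is at distance at least $T_l$ from $p$.

The estimate $\hat C_N$ is an accepted face of highest dimension, with ties broken in a fixed order. If no face is accepted, $\hat C_N$ is a minimal face of $P_N$. The cone $\hat K_N$ is the tangent cone to $P_N$ at a relative interior point of $\hat C_N$. If $\hat C_N=C_0$, then $z_0\in P_N$ and $\hat K_N=\operatorname{cone}(P_N-z_0)$.

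In the next two lemmas, $P$ is an $n$-dimensional polyhedron in Euclidean space with at most $q$ facets. For a face $C$ and $r>0$, let $C^r$ be the set of points of $C$ at distance at least $r$ from every facet that does not contain $C$. Let $K_C$ be the cone defined by the homogeneous inequalities of the facets that contain $C$. This is the tangent cone to $P$ on the relative interior of $C$. It contains $P-p$ for every $p\in C$.

**Lemma 1** *We have*

$$C^r=\{p\in C: p+u\in P\text{ for all }u\in K_C\text{ with }\|u\|\le r\}.$$

*In particular, $C^r$ is closed and convex.*

*Proof* Let $p\in C$ and $u\in K_C$, with $\|u\|\le r$ and $p+u\notin P$. The segment from $p$ to $p+u$ leaves $P$ at distance less than $r$ from $p$, through a facet whose inequality $p+u$ violates. That facet does not contain $C$, so $p\notin C^r$.

Conversely, let $p$ belong to the set on the right. Since $K_C$ contains the subspace parallel to $C$, the point $p$ is in the relative interior of $C$. Hence it lies in no facet that fails to contain $C$. If a point $g$ of such a facet had $\|g-p\|<r$, then $u=(1+\epsilon)(g-p)$ would violate the condition on $p$ for small $\epsilon>0$. □

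The next lemma replaces a union bound over all faces. Its proof uses successive projections, as in the relaxation method for linear inequalities [15].

**Lemma 2** *Let $s\ge0$ be an integer, $\lambda=(s+4)/(s+2)$, $T>0$ and $y\in\mathbb R^n$. At most $(q+1)^s$ faces $C$ of $P$ satisfy $\operatorname{dist}(y,C^T)<T/\lambda$.*

*Proof* Put $\epsilon_i=2/(s+4-i)$ for $0\le i\le s$. Then $1-\epsilon_0=1/\lambda$ and $\epsilon_s=1/2$. Moreover,

$$1-2\epsilon_i\le(1-\epsilon_{i+1})^2\qquad(i<s),$$

because with $a=s+4-i$ this reads $(a-4)(a-1)^2\le a(a-3)^2$, and the right side exceeds the left by $4$.

Let $C$ be such a face, and choose $p\in C^T$ with $\|y-p\|<T/\lambda$. Starting from $y_0=y$, we construct points with $\|y_i-p\|<(1-\epsilon_i)T$. Every facet that does not contain $C$ is then at distance greater than $\epsilon_iT$ from $y_i$.

If all facets containing $C$ are within $\epsilon_iT$ of $y_i$, stop. In that case $C$ is the intersection of $P$ with the facets within $\epsilon_iT$ of $y_i$. Otherwise, choose a facet containing $C$ at distance greater than $\epsilon_iT$, and let $y_{i+1}$ be the projection of $y_i$ onto it. Since that facet contains $p$,

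$$\|y_{i+1}-p\|^2\le\|y_i-p\|^2-\|y_i-y_{i+1}\|^2<(1-2\epsilon_i)T^2\le(1-\epsilon_{i+1})^2T^2.$$

The process stops by $i=s$, because $\|y_s-p\|<T/2=\epsilon_sT$. Thus $C$ is determined by $y$ and a sequence of at most $s$ facets. There are at most $1+q+\dots+q^s\le(q+1)^s$ such sequences. □

The proof also gives an algorithm. Since $\rho_l<T_l/\lambda_l$, every accepted face of codimension $l$ is found by enumerating these sequences with $T=T_l$ and $s=s_l$. Given the inequalities defining $P_N$, the rule therefore requires $O(n(q+1)^{s+1})$ convex quadratic programs, where $s=\max_ls_l$. For $s_l=0$, the only candidate of codimension $l$ is the face defined by the facets within $T_l/2$ of $z_N$.

### 3.2 Probability of correct identification

The first result has no margin condition. Given that the observed cell contains $z_0$, an accepted face is unlikely to omit any facet through $z_0$. Related guarantees without a multiplicity correction are known for verifying the best of several populations [7,9].

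**Theorem 1** *Suppose that Assumption 1 holds. For every $N$ and every $n$-cell $P$ containing $z_0$,*

$$\Pr\big(\text{every accepted face is contained in }C_0\mid P_N=P\big)\ge1-\beta.$$

*Proof* We identify each cell with its image under $\sqrt N\Psi$. This map is a homeomorphism and is affine on each cell, so the images form a polyhedral subdivision. The observation becomes $Y\sim\mathcal N(\theta,I)$, and the distances used by the rule become Euclidean.

Fix a face $C\not\subset C_0$ of $P$, of codimension $l$, and drop the subscript $l$. Define

$$U_C=\{y\in P:\operatorname{dist}(y,C^T)\le\rho\},\qquad V_C=\{y\in P:\operatorname{dist}(y,C^T)<T/\lambda\}.$$

If $P_N=P$ and $C$ is accepted, then $Y\in U_C$. We claim that

$$\Pr(Y\in U_C)\le e^{-\Lambda}\Pr(Y\in V_C).\tag{6}$$

We may assume that $C^T$ is nonempty. As $C\not\subset C_0$, some facet of $P$ contains $C_0$ but not $C$. That facet contains $\theta$, so $\operatorname{dist}(\theta,C^T)\ge T$. Let $p^*$ be the projection of $\theta$ onto the closed convex set $C^T$, and let $v=(\theta-p^*)/\|\theta-p^*\|$. Then $v\in K_C$, and

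$$\langle v,\theta-p\rangle\ge T\qquad\text{for all }p\in C^T.$$

Set $\tau=\sqrt{8\Lambda/3}$ and $t=\tau/\lambda$. Given $y\in U_C$, choose $p\in C^T$ with $\|y-p\|\le\rho$. The vector $y+tv-p$ lies in $K_C$, and its norm is at most $\rho+t<T/\lambda\le T$. Lemma 1 gives $y+tv\in P$, and hence $y+tv\in V_C$.

The logarithm of the ratio of the densities of $Y$ at $y+tv$ and at $y$ is

$$t\langle v,\theta-y\rangle-\frac{t^2}2\ \ge\ t(T-\rho)-\frac{t^2}2\ \ge\ \tau^2\Big(\frac1\lambda-\frac1{2\lambda^2}\Big)\ \ge\ \frac38\tau^2=\Lambda.$$

Here we used $T-\rho\ge\tau$ and $1\le\lambda\le2$. Integration over $U_C$ proves (6).

By Lemma 2, each point lies in at most $(q+1)^{s_l}$ of the sets $V_C$ with $C$ of codimension $l$. Therefore

$$\sum_{C\not\subset C_0}\Pr(Y\in U_C)\le\sum_{l=0}^n\frac{\beta}{(l+1)(l+2)}\Pr(Y\in P)\le\beta\Pr(Y\in P).\qquad\square$$

**Theorem 2** *Suppose that Assumption 1 holds and that*

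$$\sqrt N\,\delta\ge T_k+\sqrt{2\log(q/\beta)}.\tag{7}$$

*Then $\Pr(\hat C_N=C_0)\ge1-\alpha_1$. Moreover, for each $j$ the interval (5) contains $(z_0)_j$ with probability at least $1-\alpha_1-\alpha_2$.*

*Proof* Use the same coordinates as in the last proof. Put $B=\sqrt{2\log(q/\beta)}$ and $\Delta=T_k+B$. For each $n$-cell $P$ containing $\theta$, write $K_P=\operatorname{cone}(P-\theta)$. By (3), (7) and Lemma 1,

$$\theta+u\in P\qquad\text{whenever }u\in K_P,\ \|u\|\le\Delta.\tag{8}$$

Let $E$ be the subspace parallel to $C_0$, and write $Z=Z_E+Z_\perp$ for the corresponding orthogonal decomposition. Within $E$, the set $C_0-\theta$ is defined by at most $q$ inequalities $\langle a_i,e\rangle\le b_i$ with unit vectors $a_i\in E$. By (8), every $b_i\ge\Delta$. With probability at least $1-2\beta$,

$$\langle a_i,Z\rangle\le B\ \text{ for all }i,\qquad\|Z_\perp\|\le\rho_k.\tag{9}$$

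Suppose that (9) holds. Then $p'=\theta+(\Delta/B)Z_E$ belongs to $C_0$. The projection of $Y$ onto the affine hull of $C_0$ is $p=\theta+Z_E$, which also belongs to $C_0$. For each $P$ as above and each $u\in K_P$ with $\|u\|\le T_k$,

$$p+u=\frac{T_k}{\Delta}\Big(\theta+\frac{\Delta}{T_k}u\Big)+\frac B\Delta\,p'\in P.\tag{10}$$

The cones $K_P$ cover $\mathbb R^n$ and $\|Z_\perp\|\le T_k$. Hence $Y=p+Z_\perp$ lies in one of these cells, which almost surely is $P_N$. By (10) and Lemma 1, $C_0$ is accepted.

By Theorem 1, the event that $z_0\in P_N$ and a face not contained in $C_0$ is accepted has probability at most $\beta$. Thus, with probability at least $1-3\beta$, the face $C_0$ is accepted and contains every accepted face. This proves the first assertion.

For the second, return to the original coordinates. Let $P^i$ be the $n$-cells containing $z_0$, let $K^i=\operatorname{cone}(P^i-z_0)$, and let $M^i$ be the matrix of $\Psi$ on $P^i$. Put $W^i=(M^i)^{-1}Z$. If $\hat C_N=C_0$ and $P_N=P^i$, then

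$$\sqrt N(z_N-z_0)=W^i\in K^i=\hat K_N.$$

The probability that $\hat C_N=C_0$ and (5) fails to cover is therefore at most

$$\sum_i\Pr\big(W^i\in K^i,\ |(W^i)_j|>\tilde\eta_j^{\alpha_2}(K^i,M^i)\big)\le\alpha_2\sum_i\Pr(Z\in M^iK^i)=\alpha_2.$$

The last equality holds because the cones $M^iK^i$ subdivide $\mathbb R^n$. □

**Corollary 1** *Let $r_k=7\sqrt{\log((k+2)/\beta)}$. If all $s_l=0$, then (7) holds whenever*

$$\sqrt N\delta\ge2\sqrt k+\sqrt{2\log q}+r_k.\tag{11}$$

*If $s_l=\lfloor(l/\log(q+1))^{1/3}\rfloor$, then (7) holds whenever*

$$\sqrt N\delta\ge\sqrt k+\sqrt{2\log q}+4k^{1/6}\log^{1/3}(q+1)+r_k.\tag{12}$$

*Proof* Gaussian concentration gives $\rho_k\le\sqrt k+\sqrt{2\log(1/\beta)}$. Since $\lambda_k\le2$ and $3\sqrt2+\sqrt6<7$, the right side of (7) is at most

$$\sqrt k+\frac{2\sqrt k}{s_k+2}+\sqrt{3s_k\log(q+1)}+\sqrt{2\log q}+r_k.$$

Substituting the two choices of $s_k$ gives the result. □

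### 3.3 Nonlinear problems

The following conditions are those used for the intervals in [10].

**Assumption 2** On an open set containing $x_0$, $F(x,\xi)$ is square integrable and is almost surely continuously differentiable in $x$. Both $F$ and $d_xF$ are Lipschitz in $x$ with a square integrable constant. The B-derivative $df^{\rm nor}_{0,S}(z_0)$ is a homeomorphism, and the covariance matrix $\Sigma_0$ of $F(x_0,\xi)$ is nonsingular.

We use two known consequences [13,18], for a compact neighborhood $X$ of $x_0$. First, $\sqrt N(f_N-f_0)$ converges weakly in $C^1(X,\mathbb R^n)$. Second, for every $f$ near $f_0$ in that space, $f_S^{\rm nor}$ has a unique zero near $z_0$, and its distance from $z_0$ is $O(\|f-f_0\|_{C^1})$. We take $z_N$ to be this local solution. In (4), we replace $\Sigma$ by the sample covariance matrix $\Sigma_N$ of the vectors $F(x_N,\xi^i)$.

To allow nearly degenerate constraints, fix $\zeta\in\mathbb R^n$. At sample size $N$, subtract the constant $v_N=f^{\rm nor}_{0,S}(z_0+\zeta/\sqrt N)$ from $F$. The true solution becomes $z_0+\zeta/\sqrt N$. For large $N$ it lies in the relative interior of a fixed cell $C_\zeta$.

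Let $\delta_\zeta$ be the margin (3) of $\zeta$, computed for the map $\Psi_0=\Sigma_0^{-1/2}df^{\rm nor}_{0,S}(z_0)$ and the cells $\operatorname{cone}(C-z_0)$ with $C\ni z_0$.

**Theorem 3** *Suppose that Assumption 2 holds, that $C_\zeta$ has codimension $k$, and that $\delta_\zeta\ge T_k+\sqrt{2\log(q/\beta)}$. Then*

$$\liminf_{N\to\infty}\Pr(\hat C_N=C_\zeta)\ge1-\alpha_1.$$

*Proof* The two facts above give $z_N-z_0=O_p(N^{-1/2})$. Expanding the equation

$$f^{\rm nor}_{0,S}(z_N)=v_N-(f_N-f_0)(x_N)$$

at $z_0$ yields $\Psi_0(\sqrt N(z_N-z_0))\Rightarrow\Psi_0(\zeta)+Z$. Also, $df_N(x_N)\to df_0(x_0)$ and $\Sigma_N\to\Sigma_0$ in probability. By Skorokhod's representation we may assume that all three limits hold almost surely.

The limit of $\sqrt N(z_N-z_0)$ almost surely lies in the interior of $\operatorname{cone}(P-z_0)$ for some $n$-cell $P\ni z_0$. Hence $P_N=P$ eventually, and $\Sigma_N^{-1/2}M_N$ converges to the matrix of $\Psi_0$ on that cone.

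Faces of $P$ that do not contain $z_0$ recede to infinite distance in the norm (4). Eventually they are not accepted and do not affect the acceptance of other faces. For a face $C\ni z_0$, the set $\sqrt N(C-z_0)$ eventually agrees with $\operatorname{cone}(C-z_0)$ on any fixed ball. The projections and distances used by the rule therefore converge to those of the limiting Gaussian model.

Ties in that model have probability zero. Indeed, for $l\ge1$ the residual has a density on an $l$-dimensional space, and for $l=0$ it vanishes for every $N$. If the face has positive dimension, $p$ has a density on its span. Then the relative boundary of the face is a null set, as is each positive level set of the positively homogeneous distance to a facet. A face of dimension zero lies in every facet of the cone, so condition 2 is vacuous for it.

Thus the accepted faces eventually agree with those of the limiting model. The proofs of Theorems 1 and 2 apply to that model, since they use only a polyhedral subdivision with at most $q$ facets per cell and a homeomorphism that is affine on its cells. □

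For $\zeta=0$ the margin $\delta_\zeta$ is infinite. The single cone $\hat K_N$ therefore satisfies condition (17) of [10], and Theorems 1 and 2 of that paper apply to it.

## 4 Lower bounds on the sample size

All problems in this section satisfy Assumption 1. A rule may use the whole sample and additional randomness, and it may know $L$, $\Sigma$, $k$ and $\delta$.

### 4.1 Complementarity problems

Let $S=\mathbb R^n_+$ and $J_0=\{j:(z_0)_j=0\}$. The cell $C_0$ determines $J_0$. So does each cone $\operatorname{cone}(P-z_0)$ with $P$ an $n$-cell containing $z_0$, through its lineality space. It is therefore enough to prove lower bounds for recovering $J_0$. We begin with a standard change of measure.

**Lemma 3** *Let $\theta_1,\dots,\theta_M$ lie within distance $r$ of a point $\theta_*$. A rule observes $Y\sim\mathcal N(\theta_i,I)$ and returns a list $\mathcal L$ of at most $\ell$ indices. If $t>0$ and $r+t\le\sqrt{2\log(M/\ell)}$, then $\Pr_{\theta_i}(i\in\mathcal L)\le2e^{-t^2/2}$ for some $i$.*

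*Proof* Under $\theta_i$, the log likelihood ratio against $\theta_*$ exceeds $r^2/2+rt$ with probability at most $e^{-t^2/2}$. Hence

$$\Pr\nolimits_{\theta_i}(i\in\mathcal L)\le e^{-t^2/2}+e^{r^2/2+rt}\Pr\nolimits_{\theta_*}(i\in\mathcal L).$$

The average of the last probability over $i$ is at most $\ell/M\le e^{-(r+t)^2/2}$. □

Next we need a polytope with few inequalities and exponentially many sharp vertices. The construction uses expander codes [19] and their linear programming relaxations [5]. The estimate is a form of the eigenvalue bound on pseudo-weights [20].

**Lemma 4** *Let $d=10^4$, $\gamma=1/25$ and $\kappa=\gamma/\sqrt2$. For every sufficiently large multiple $m$ of $d$, there are a set $\mathcal W\subset\{-1,1\}^m$ with $|\mathcal W|\ge2^{m/2}$ and a polytope $Q=\{u:Au\le b\}\supset\mathcal W$ such that*

$$\langle w,w-u\rangle\ge\kappa\sqrt m\,\|w-u\|\qquad(w\in\mathcal W,\ u\in Q).\tag{13}$$

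*The system $Au\le b$ has integer data and includes the inequalities $-1\le u_i\le1$. The matrix $A$ has at most $2^{d+2}m$ rows, each of norm at most $d$.*

*Proof* By Friedman's theorem [6], for large $m$ there is a simple $d$-regular graph with $\nu=2m/d$ vertices whose adjacency matrix $\Gamma$ has second largest eigenvalue at most $2\sqrt d=\gamma d/2$. The binary entropy of $\gamma$ is less than $1/4$. The Gilbert–Varshamov bound therefore gives a binary linear code of length $d$, dimension at least $3d/4$ and minimum distance at least $\gamma d$. Write its words as sign vectors.

Index the coordinates of $\mathbb R^m$ by the edges, and order the edges at each vertex. Let $\mathcal W$ consist of the sign vectors whose restriction to the edges at each vertex is a codeword. These conditions amount to at most $\nu d/4=m/2$ parity checks, so $|\mathcal W|\ge2^{m/2}$.

Define $Q$ by $-1\le u_i\le1$ together with

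$$\gamma d\,(1-\omega_iu_i)\le\sum_{j\ni a}(1-\omega_ju_j)\tag{14}$$

for every vertex $a$, every edge $i$ at $a$, and every codeword $\omega$ on the edges at $a$. For $u\in\mathcal W$, either both sides vanish or the right side is at least $2\gamma d$. Thus $\mathcal W\subset Q$. The assertions about $A$ and $b$ follow by inspection.

Fix $w\in\mathcal W$ and $u\in Q$. Put $e_i=1-w_iu_i=|w_i-u_i|$ and $y_a=\sum_{i\ni a}e_i$. By (14), $\gamma d\,e_i\le y_a$ at both endpoints $a$ of edge $i$. Hence $\gamma d\,y\le\Gamma y$ componentwise, and

$$\gamma d\|y\|^2\le y^T\Gamma y\le\frac d\nu\Big(\sum_ay_a\Big)^2+\frac{\gamma d}2\|y\|^2.$$

As $\sum_ay_a=2\sum_ie_i$, we obtain

$$2\|e\|^2=\sum_a\sum_{i\ni a}e_i^2\le\frac{\|y\|^2}{\gamma d}\le\frac{4}{\gamma^2m}\Big(\sum_ie_i\Big)^2,$$

which is (13). □

**Theorem 4** *Let $S=\mathbb R^n_+$ with $n\ge2$, and let $\delta>0$.*

*(a) Let $L=\Sigma=I$, $t>0$ and $\sqrt N\delta\le\sqrt{2\log n}-t$. For every rule there is a solution with $|J_0|=1$ and margin $\delta$ at which the rule recovers $J_0$ with probability at most $2e^{-t^2/2}$.*

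*(b) There are absolute constants $c>0$ and $k_0$ such that, whenever $k_0\le k\le n$, there exist symmetric positive definite matrices $L$ and $\Sigma$ with the following property. Suppose that $N\delta^2\le ck$ and that a rule returns at most $e^{ck}$ index sets. Then there is a solution with $|J_0|\le k$ and margin at least $\delta$ at which the list contains $J_0$ with probability at most $2e^{-ck}$.*

*Proof* For (a), take the $n$ means obtained from $(\delta,\dots,\delta)$ by replacing one entry with zero, and apply Lemma 3.

For (b), let $m$ be the largest multiple of $d$ with $2^{d+3}m\le k$. Take $k_0$ large enough that Lemma 4 applies, $m\ge2^{-d-4}k$ and $2\kappa\sqrt m>d$.

*The problem.* Hoffman's bound [8] states that $\operatorname{dist}(u,Q)$ is at most a constant times $\|(Au-b)_+\|$. Both sides of (13) are Lipschitz in $u$. Hence there is $H>0$ such that

$$\kappa\sqrt m\,\|w-u\|\le\langle w,w-u\rangle+H\|(Au-b)_+\|\qquad(w\in\mathcal W,\ u\in\mathbb R^m).\tag{15}$$

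Use nonnegative variables $x=(x^+,x^-,\sigma)$, where $x^\pm\in\mathbb R^m$ and $\sigma$ has one entry for each row of $A$. Their total number $n_0$ is at most $k$. Put

$$u=x^+-x^-,\qquad\tau=\sum_i(x_i^++x_i^-)-m+1,$$

and define

$$\phi(x)=\tfrac12\|x^+\|^2+\tfrac12\|x^-\|^2+\tfrac12\tau^2+\tfrac12H^2\|Au+\sigma-b\|^2.$$

Then $\nabla\phi(x)=Lx-\mu_*$ for a symmetric positive definite $L$ and a vector $\mu_*$. Let $Dh=(h,-h,0)$ and $\mu_w=\mu_*+2Dw$. The complementarity problem with mean $\mu_w+Dh$ is the optimality condition for

$$\min_{x\ge0}\ \phi(x)-\langle2w+h,u\rangle.\tag{16}$$

*Stability of the signs.* Fix $w\in\mathcal W$ and $\|h\|\le r:=\kappa\sqrt m/8$. Let $u$ be the unconstrained minimizer of

$$\psi(u)=\tfrac12\|u\|^2+\tfrac12(\langle w,u\rangle-m+1)^2+\tfrac12H^2\|(Au-b)_+\|^2-\langle2w+h,u\rangle.$$

Write $e=w-u$, $a=\langle w,e\rangle$ and $R=a^2+H^2\|(Au-b)_+\|^2$. Expanding gives

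$$0\ge\psi(u)-\psi(w)=\tfrac12\|e\|^2+\tfrac12R+\langle h,e\rangle.$$

Thus $R\le2r\|e\|$, while (15) gives $\kappa^2m\|e\|^2\le2R$. It follows that

$$\|e\|\le\frac1{2\kappa\sqrt m}<\frac1d,\qquad a^2\le\frac18.\tag{17}$$

In particular, $u_i$ has the sign of $w_i$. Set $x^+=u_+$, $x^-=(-u)_+$ and $\sigma=(b-Au)_+$. Then $\tau=1-a>0$.

We check that this point solves (16). The gradient in $\sigma$ is $H^2(Au-b)_+$, which is nonnegative and complementary to $\sigma$. In each pair $(x_i^+,x_i^-)$, the partial derivative with respect to the positive member is $w_i\partial_i\psi(u)=0$. The two partial derivatives sum to $|u_i|+2\tau$, so the other one is positive.

The normal map solution is $x$ minus this gradient. Its entries for pair $i$ are $|u_i|>0$ and $-|u_i|-2\tau<0$, in an order determined by $w_i$. Its remaining entries have the signs of $b-Au$.

For $h=0$ we have $u=w$. Call the corresponding normal map solution $z_w$. The nonzero entries of $b-Aw$ are positive integers, and by (17) the same entries of $b-Au$ are positive. Consequently every nonzero entry of $z_w$ keeps its sign for all $\|h\|\le r$.

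The entry of $z_w$ belonging to the inequality $u_i\le1$ vanishes exactly when $w_i=1$. Distinct words $w$ therefore give distinct sets $J_0$.

*The margin.* Let $\Sigma=DD^T+\epsilon^2I$. The means at standardized distance at most $r$ from $\mu_w$ are

$$\mu_w+Dh+\epsilon h',\qquad\|h\|^2+\|h'\|^2\le r^2.$$

The means whose solutions preserve the nonzero signs of $z_w$ form an open set, and this set contains the compact set $\{\mu_w+Dh:\|h\|\le r\}$. For small $\epsilon>0$ it therefore contains the whole ellipsoid, for every $w$. If $z$ preserves these signs, every cell containing $z$ also contains $z_w$. Hence each $z_w$ has margin at least $r$. Moreover,

$$\|\Sigma^{-1/2}(\mu_w-\mu_*)\|\le2\sqrt m.$$

The normal map is positively homogeneous. Multiplying all means by $\delta/r$ gives margins of at least $\delta$, with all means within standardized distance $16\delta/\kappa$ of one point. Append $n-n_0$ coordinates with mean $\delta$ and identity blocks in $L$ and $\Sigma$. This preserves both properties and does not change $J_0$.

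*Conclusion.* Apply Lemma 3 with $M\ge2^{m/2}$, $\ell\le2^{m/4}$ and $t=\sqrt m/4$. Its condition holds when $16\sqrt N\delta/\kappa\le\sqrt m/4$, and it gives the bound $2e^{-m/32}$. Since $m\ge2^{-d-4}k$, the assertion follows for a sufficiently small absolute constant $c$. □

Fix $\alpha_1$, and consider complementarity problems with at most $k\ge1$ degenerate indices and margin at least $\delta$. By (11) and Theorem 4, for large $n$ the worst case threshold for $N\delta^2$ has order $k+\log n$. It equals $(2+o(1))\log n$ when $k=o(\log n)$. The constant $c$ obtained above is extremely small, so part (b) is only a statement about order.

The coupling in (16) is essential. If $L$ is diagonal with positive entries, then $(z_0)_j$ has the sign of $\mu_j$. Thresholding the standardized sample means then succeeds once $N\delta^2>8\log(2n/\alpha_1)$, for every $k$ and $\Sigma$.

### 4.2 Rules that return a face of the observed cell

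Such a rule can succeed only when $z_0\in P_N$. The following example shows that, for these rules, the coefficient of $\sqrt k$ in (12) cannot be reduced.

**Proposition 2** *For every $\epsilon\in(0,1)$ there are an integer $a$ and a constant $c_\epsilon$ with the following property. For every positive multiple $k$ of $a$ and every $\delta>0$, there is a problem satisfying Assumption 1, with $q\le c_\epsilon k$, codimension $k$ and margin at least $\delta$, for which*

$$\Pr(z_0\in P_N)\le e^{-\epsilon^2k/64}\qquad\text{whenever }\sqrt N\delta\le(1-\epsilon)\sqrt k.$$

*Proof* For the second order cone $K^*=\{(u_1,\bar u)\in\mathbb R^a:\|\bar u\|\le u_1\}$, the first coordinate of $2\Pi_{K^*}(u)-u$ is $\max\{|u_1|,\|\bar u\|\}$. Its standard normal expectation exceeds $(1-\epsilon/2)\sqrt a$ when $a$ is large. Approximate $K^*$ from inside by an increasing sequence of polyhedral cones. Their projectors converge pointwise, so by dominated convergence the same inequality holds for a full dimensional polyhedral cone $K\subset K^*$.

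Let $K'$ be the product of $k/a$ copies of $K$. Let $v$ be the unit vector with equal positive entries in the first coordinate of each block and zeros elsewhere. The function

$$g(u)=\langle v,2\Pi_{K'}(u)-u\rangle$$

is positively homogeneous and 1-Lipschitz. For a standard normal $Z'\in\mathbb R^k$ it satisfies $Eg(Z')\ge(1-\epsilon/2)\sqrt k$.

Take $S=K'\times\mathbb R_+$. Its cells are products of cells of the factors, so we may take $q\le c_\epsilon k$. With $\eta=\epsilon/4$, let

$$L(x',x_n)=(x',\,x_n+2\langle v,x'\rangle),\qquad\xi-\mu=(Z',\,\langle v,Z'\rangle+\eta Z_n).$$

Up to an orthogonal transformation,

$$\Psi(z',z_n)=\big(z',\ (z_n+g(z'))/\eta\big),$$

which is a homeomorphism. Choose $\mu$ so that $z_0=(0,(1+\eta)\delta)$. Its cell is $\{0\}\times\mathbb R_+$, of codimension $k$. Every point $z$ of a cell not containing $z_0$ has $z_n\le0$, and therefore

$$(1+\eta)\delta\le(z_0)_n-z_n\le(1+\eta)\|\Psi(z)-\Psi(z_0)\|.$$

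Thus the margin is at least $\delta$.

Finally, $\sqrt N(z_N)_n$ is distributed as $\sqrt N(1+\eta)\delta-g(Z')+\eta Z_n$. This is a $\sqrt2$-Lipschitz function of a standard normal vector, and its mean is at most $-\epsilon\sqrt k/4$. Since $z_0\in P_N$ requires $(z_N)_n\ge0$, Gaussian concentration gives the result. □

## 5 A numerical comparison

Table 1 evaluates the bounds for $S=\mathbb R^n_+$ under Assumption 1, with $\alpha_1=0.03$ and all $s_l=0$. The entries come from Proposition 1 and condition (7), and not from simulation.

**Table 1** Approximate values of $N\delta^2$ for identification with probability $0.97$

| $n$ | Lowest dimension rule, $k=0$ (necessary) | New rule, $k=0$ (sufficient) | New rule, $k=5$ (sufficient) |
|---|---|---|---|
| 100 | 174 | 69 | 292 |
| 1,000 | 1,210 | 78 | 309 |
| 10,000 | 10,600 | 86 | 326 |

The last two columns refer to the same procedure, which is not told the value of $k$. For nondegenerate problems of dimension 1,000, it needs about one fifteenth of the sample size required by the lowest dimension rule.
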